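# The Number of Training Examples a Learner Must Expose

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracing attack inspects a trained model and identifies members of its training set. Differential privacy prevents such attacks, but many learnable problems have no private learner. For these problems one asks how many examples must be traceable. This paper characterizes that number for distribution-free learning with any bounded loss. We consider learners that disclose a few examples of their own choosing and are differentially private for all the others. We show that if at most $\ell$ examples of a reliable learner can be traced on average, then another learner discloses at most $\ell$ examples and protects the rest on every data set. The count is preserved exactly, and the sample overhead is polynomial. Consequently, when the sample size is unrestricted, three quantities are equal: the least number of traceable examples, the least number of disclosed examples, and the least conditional mutual information in bits. Every class of VC dimension $d$ can be learned with $d$ disclosures, and with fewer than $2d$ from polynomially many examples. For halfspaces in $d$ dimensions, the number is exactly $d$.

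**Index Terms:** membership inference, memorization, differential privacy, conditional mutual information, PAC learning

## I. Introduction

A trained model can reveal which records were used to train it [1], and for some problems every accurate learner does so. Fingerprinting codes establish this for high-dimensional mean estimation [2], [3], and related attacks apply to stochastic convex optimization [4], [5]. The strength of an attack is measured by its *recall*, the expected number of training examples it identifies at a given false-positive rate.

Differential privacy [6] forces the recall to be close to zero at small false-positive rates. Less is known about problems that cannot be learned privately. Voitovych et al. [5] ask for the exact tradeoff between the number of traceable examples and the achievable excess risk. For convex optimization in $\ell_p$ geometries with $p\le2$, they find a sharp transition from privacy to tracing a constant fraction of the sample. They also show that this transition fails in classification. A class of VC dimension $d$ can be learned from $n$ examples with recall $O(d\log^2 n)$, although it may have no private learner [7]. This leaves open what determines the unavoidable recall of a general problem.

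We answer this question. As an illustration, suppose a hospital learns a threshold on a real-valued test result. This cannot be done privately, yet the record of one well-chosen patient describes a good threshold. The hospital could publish that record and try to give every other patient a differential privacy guarantee. We prove that every learner with small recall can be replaced by one of this form, with the same number of exposed examples.

Our setting differs from earlier work in two respects. First, the known characterizations concern learners that expose nobody. They include the equivalence of private learnability with finite Littlestone dimension [7], [8], recent work on private sample complexity [9], [10], and the equivalences among privacy, replicability and perfect generalization [11]. The partial converse of Bun, Ullman and Vadhan [2] turns a privacy lower bound into a weak attack on a single individual. We need to count individuals. Similarly, privacy and compression are known to imply small conditional mutual information (CMI) [12], [13]. We obtain a converse: small CMI can always be realized by a few disclosures together with privacy.

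Second, our learner chooses the examples it discloses. When the public examples are a random sample, a class of infinite Littlestone dimension needs $\Omega(1/\alpha)$ of them to reach error $\alpha$ [14]. Our counts do not depend on $\alpha$. Sample compression schemes also choose their examples, but the hypothesis must be reconstructed from those examples and a few side bits. The general construction of [15] has size $2^{O(d)}$. We allow the hypothesis to depend privately on the rest of the sample, and then $d$ examples suffice.

The main result, Theorem 1, starts from an average-case assumption on independent samples and ends with a guarantee for every data set. It treats every number of disclosures and loses no constant factor in that number. Theorem 2 deduces the three-way equality stated in the abstract. Theorems 3 and 4 give the bounds for classification.

The proof uses several known devices. Minimizing a monotone quantity over deletions is the basis of the shifted inverse mechanism [16] and of private black-box evaluation [17]. One-sided exponential noise on a threshold is used for sequential tests in [18]. Conditioning until no element is likely resembles the passage to a spread family in sunflower arguments [19]. We also use the exponential mechanism [20] and amplification by subsampling [21]. The main new step is Lemma 4. It bounds the number of elements found during the conditioning by the recall of an ordinary, non-adaptive tracer.

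Section II defines learning and tracing. Section III explains why standard privacy does not measure recall. Section IV introduces privacy with disclosures. Section V proves the characterization, Section VI applies it to classification, and Section VII concludes.

*Notations.* We write $[n]=\{1,\dots,n\}$, $U+j=U\cup\{j\}$, $U-j=U\setminus\{j\}$ and $x_+=\max\{x,0\}$. Information is measured in bits.

## II. Preliminaries on Learning and Tracing

A learning problem consists of an example space $\mathcal Z$, a hypothesis space $\mathcal W$, a benchmark class $\mathcal H\subseteq\mathcal W$, a loss $\mathcal W\times\mathcal Z\to[0,1]$, and a family $\mathcal D$ of distributions on $\mathcal Z$. We take $\mathcal Z$ and $\mathcal W$ countable to avoid questions of measurability. No bound depends on their sizes.

Let $L_D(w)$ be the expected loss of $w$ under $D$, and let $L_D^*=\inf_{h\in\mathcal H}L_D(h)$. A randomized map $A:\mathcal Z^n\to\mathcal W$ is an *$(\alpha,\beta)$-learner* if
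$$\Pr_{S\sim D^n}\big[L_D(A(S))>L_D^*+\alpha\big]\le\beta\qquad\text{for all }D\in\mathcal D .$$

Throughout, the problem is distribution-free in the following sense.

**Assumption 1.** If $D\in\mathcal D$ and $z_1,\dots,z_m$ lie in the support of $D$, then their empirical distribution belongs to $\mathcal D$.

This holds for the family of all distributions and for the realizable distributions of a concept class.

**Definition 1** ([3], [5]). A *tracer* is a distribution $D\in\mathcal D$ together with a test $\phi:\mathcal W\times\mathcal Z\to[0,1]$. Let $z_0,\dots,z_n$ be independent draws from $D$, and let $w=A(z_1,\dots,z_n)$. The tracer has false-positive rate $\mathbb E\,\phi(w,z_0)$ and recall $\sum_{i=1}^n\mathbb E\,\phi(w,z_i)$. For $\xi\in(0,1]$, let $\operatorname{rec}_\xi(A)$ be the supremum of the recall over tracers with false-positive rate at most $\xi$.

Here $\phi(w,z)$ is the probability of accusing $z$. The tests in [5] are deterministic, while we allow randomized ones. The constant test shows that $\operatorname{rec}_\xi(A)\ge n\xi$.

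To define CMI [12], draw an array $\tilde Z\sim D^{n\times2}$ and independent uniform bits $\sigma_1,\dots,\sigma_n$. Let $\tilde Z_\sigma$ be the sample that takes entry $\sigma_i$ from row $i$. Then
$$\operatorname{CMI}(A)=\sup_{D\in\mathcal D}\ \mathrm I\big(A(\tilde Z_\sigma);\sigma\mid\tilde Z\big).$$

## III. Differential Privacy and Tracing

**Definition 2** ([6]). An algorithm $B$ is *$(\varepsilon,\delta)$-differentially private* if
$$\Pr[B(S)\in E]\le e^\varepsilon\Pr[B(S')\in E]+\delta\tag{1}$$
for all samples $S,S'$ that differ in one position and all sets $E$ of outputs.

Even simple classes cannot be learned under this requirement.

**Fact 1** ([7, Theorem 1]). There is a constant $c>0$ with the following property. Suppose a possibly improper $(1/16,1/16)$-learner for realizable thresholds on $T$ points uses $N$ examples and is $(0.1,\,c/(N^2\log N))$-differentially private. Then $N\ge c\log^*T$.

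Standard privacy therefore does not distinguish thresholds on an infinite domain from problems in which most of the sample must be exposed. One might try to exempt the exposed examples and leave the learner unchanged. This fails even in the simplest case.

**Example 1.** For thresholds on $\mathbb Q$, let the learner return $\mathbf 1\{x\le x_i\}$, where $x_i$ is the largest positive example. The output displays only $x_i$. Now replace any other example by a larger positive one. The probability of the original output falls from one to zero. Thus (1) fails at every position, including those that the output does not display.

For a general learner, we must also find out which examples to disclose, and this choice can itself leak information about the others.

## IV. Differential Privacy with Disclosures

**Definition 3.** Let $B$ map a sample $S\in\mathcal Z^N$ to a pair $(w,C)$, where $w\in\mathcal W$, $C\subseteq[N]$ and $|C|\le\ell$. We call $B$ *$(\varepsilon,\delta)$-private with $\ell$ disclosures* if (1) holds for every position $j$, all $S,S'$ that differ only at $j$, and every set $E\subseteq\{(w,C):j\notin C\}$.

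The examples indexed by $C$ may be published in full, since they are identical in $S$ and $S'$ when $j\notin C$. The guarantee for everyone else covers the choice of $C$ as well as $w$. For $\ell=0$ we recover Definition 2. The accuracy, recall and CMI of $B$ refer to its output $w$.

**Lemma 1.** If $B$ uses $N$ examples and is $(\varepsilon,\delta)$-private with $\ell$ disclosures, then for every $\xi$,
$$\operatorname{rec}_\xi(B)\le\ell+N(e^\varepsilon\xi+\delta),\qquad \operatorname{CMI}(B)\le\ell+N\big((e^\varepsilon-1)^2+2\delta\big).$$

*Proof.* Let $S'$ be $S$ with $z_i$ replaced by a fresh example. Apply Definition 3 to the level sets of $\phi(w,z_i)\mathbf 1\{i\notin C\}$. Since $z_i$ is independent of $S'$,
$$\mathbb E\,\phi(w,z_i)\le\Pr[i\in C]+e^\varepsilon\xi+\delta .$$
Summing over $i$ gives the first bound.

For the second, write $o=(w,C)$. The bits $\sigma_i$ are independent, so
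$$\mathrm I(o;\sigma\mid\tilde Z)\le\sum_i \mathrm I\big(o;\sigma_i\mid\tilde Z,(\sigma_j)_{j\ne i}\big).$$
Fix the conditioning in term $i$, and let $P,P'$ be the laws of $o$ for the two values of $\sigma_i$. The binary entropy of $x$ is at least $4x(1-x)$. Hence the information is at most
$$\sum_o\frac{(P(o)-P'(o))^2}{2(P(o)+P'(o))}.$$
The outputs with $i\in C$ contribute at most the conditional probability that $i\in C$.

For the other outputs, put $\Delta=(P-e^\varepsilon P')_++(P'-e^\varepsilon P)_+$. By Definition 3, $\Delta$ sums to at most $2\delta$ over them. We also have $|P-P'|\le(e^\varepsilon-1)\min\{P,P'\}+\Delta$ and $\Delta\le P+P'$. Each such summand is therefore at most $(e^\varepsilon-1)^2P(o)+\Delta(o)$. Sum over $o$, average over the conditioning, and sum over $i$. ∎

Tracing lower bounds imply CMI lower bounds [4]. We need this implication with the sharp constant.

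**Lemma 2.** Every learner $A$ satisfies $\lim_{\xi\to0}\operatorname{rec}_\xi(A)\le\operatorname{CMI}(A)$.

*Proof.* Fix a tracer with false-positive rate at most $\xi\le1/2$. Let $r_i$ be its probability of accusing training example $i$. Apply the test to both entries of row $i$, using fresh coins. If exactly one entry is accused, let $\pi_i$ put mass $1-\xi$ on that entry and mass $\xi$ on the other. Otherwise let $\pi_i$ be uniform.

The selected entry alone is accused with probability at least $r_i-\xi$. The other entry alone is accused with probability at most $\xi$. Cross-entropy bounds conditional entropy from above, so
$$\mathrm I(w;\sigma_i\mid\tilde Z)\ge\mathbb E\log_2\big(2\pi_i(\sigma_i)\big)\ge(r_i-\xi)\log_2(2-2\xi)-\xi\log_2\tfrac1{2\xi}.$$
By independence of the bits, the left sides sum to at most $\operatorname{CMI}(A)$. Take the supremum over tracers and let $\xi\to0$. ∎

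## V. From Small Recall to Few Disclosures

In this section, $A$ is an $(\alpha,\beta)$-learner on $n$ examples with $\operatorname{rec}_\xi(A)\le r$. We fix an integer $\ell\ge0$ such that
$$\gamma:=1-\beta-\frac r{\ell+1}>0.\tag{2}$$
We also fix target parameters $\eta,\beta',\varepsilon,\delta\in(0,1)$. For a given $D$, call $w$ *good* if $L_D(w)\le L_D^*+\alpha+\eta/2$.

### A. Analysis of the resampled learner

Set
$$m=\Big\lceil\max\Big\{\frac{8n}\eta,\ \frac{32\ln(8/\gamma)}{\eta^2},\ \frac{\ell+1}\xi\Big\}\Big\rceil .$$
Given examples $z_j$ indexed by a set $J$ of size $m$, draw $n$ indices independently and uniformly from $J$. Run $A$ on the corresponding examples, and let $a_J(w)$ be the probability that it returns $w$. Equivalently, $A$ receives an independent sample from the empirical distribution $D_J$.

**Lemma 3.** Let $(z_j)_{j\in J}$ be independent draws from $D\in\mathcal D$, and let $w\sim a_J$. Then $w$ is good with probability at least $1-\beta-\gamma/4$.

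*Proof.* Put $t=\eta/8$. By Assumption 1, $L_{D_J}(w)\le L^*_{D_J}+\alpha$ except with probability $\beta$.

Apply Hoeffding's inequality to a fixed $h\in\mathcal H$ with $L_D(h)\le L_D^*+t$. It gives $L^*_{D_J}\le L_D^*+2t$ except with probability $e^{-2mt^2}$.

Conditionally on the drawn indices and on $w$, the undrawn examples are independent with law $D$, and there are at least $m-n$ of them. Hence $L_{D_J}(w)\ge L_D(w)-n/m-t$ except with probability $e^{-2mt^2}$.

The claim follows because $n/m\le t$ and $2e^{-2mt^2}\le\gamma/4$. ∎

### B. Output probabilities under deletions

Let $M\ge m$ and $K\ge1$ be integers, to be chosen in Section V-C. Consider a pool of examples indexed by a set $U$ with $|U|\le M$. For $C\subseteq U$, define
$$F_U(w)=\binom Mm^{-1}\sum_{J\subseteq U,\ |J|=m}a_J(w),\qquad G_{k,U}(w,C)=\min_{R\subseteq U\setminus C,\ |R|\le k}F_{U\setminus R}(w).$$
The function $F_U$ increases with $U$, and $\sum_wF_U(w)=\rho_U$, where $\rho_U=\binom{|U|}m/\binom Mm\le1$. The quantity $G_{k,U}(w,C)$ is the mass of $w$ that survives the worst $k$ deletions outside $C$.

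The next lemma shows that protecting $\ell$ examples from deletion preserves a substantial mass. From now on, sums over $C$ range over the subsets of $U$ of size at most $\ell$.

**Lemma 4.** Fix a pool of size $u=|U|\ge4Km$ whose examples lie in the support of some $D\in\mathcal D$. Draw a uniform $m$-subset $J\subseteq U$ and then $w\sim a_J$. For every $\mathcal G\subseteq\mathcal W$,
$$\sum_{w'\in\mathcal G}\sum_CG_{K,U}(w',C)\ \ge\ \frac{\rho_U}2\Big(\Pr[w\in\mathcal G]-\frac r{\ell+1}-\frac{4K(\ell+1)m}u\Big).$$

*Proof.* Let $i_1,\dots,i_n$ be the indices drawn from $J$, and let $I$ be the set they form. Given this sequence, $J$ is uniform among the $m$-subsets of $U$ containing $I$, and it is independent of $w$. Therefore
$$\Pr[j\in J\setminus I\mid I,w]\le m/u\qquad\text{for all }j\in U.\tag{3}$$

*Step 1: a search for likely members.* Consider a search that knows the pool and $w$, and asks questions of the form "is $j\in I$?". It looks for unasked indices whose conditional probability of lying in $I$, given $w$ and the previous answers, exceeds $1/(4K)$. It asks about the smallest such index. The search *overflows* and stops when it has received $\ell+1$ positive answers. Otherwise it *settles* when no such index remains.

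Each question has conditional probability more than $1/(4K)$ of a positive answer, and there are at most $\ell+1$ positive answers. The expected number of questions is thus at most $4K(\ell+1)$. The questions are determined by $(I,w)$, so (3) gives
$$\Pr[\text{some question concerns an index in }J\setminus I]\le4K(\ell+1)m/u.\tag{4}$$

*Step 2: a tracer imitates the search.* For fixed $J$, run the same search rule, but answer each question according to whether $j\in J$. Stop if the history has probability zero in the original search. Let $C_J(w)\subseteq J$ be the set of indices with positive answers. It is a deterministic function of $J$ and $w$, and it has at most $\ell+1$ elements.

Define a test for the distribution $D_J\in\mathcal D$ by
$$\phi_J(w,z)=\frac{|\{j\in C_J(w):z_j=z\}|}{|\{j\in J:z_j=z\}|},$$
with $0/0=0$. For every $w$, its mean under $z\sim D_J$ is $|C_J(w)|/m\le\xi$. Its recall is therefore at most $r$.

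Given $J$ and the values $z_{i_1},\dots,z_{i_n}$, each $i_t$ is uniform among the indices of $J$ carrying that value, independently of $w$. So the recall equals $\sum_t\Pr[i_t\in C_J(w)\mid J]$. Averaging over $J$ gives
$$\mathbb E\,|I\cap C_J(w)|\le r .$$
Outside the event in (4), the two searches receive the same answers. If the original search also overflows, then $|I\cap C_J(w)|=\ell+1$. Markov's inequality now yields
$$\Pr[\text{overflow}]\le\frac r{\ell+1}+\frac{4K(\ell+1)m}u.\tag{5}$$

*Step 3: a settled search withstands deletions.* Let $\mathcal E(w',C)$ be the event that $w=w'$ and the original search settles with positive answers exactly on $C$. Fix $R\subseteq U\setminus C$ with $|R|\le K$, and condition on any complete search history in $\mathcal E(w',C)$.

Each $j\in R$ either received a negative answer or has conditional probability at most $1/(4K)$ of lying in $I$. By (3), the conditional probability that $J$ meets $R$ is at most $K\big(\frac1{4K}+\frac mu\big)\le\frac12$. Thus
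$$F_{U\setminus R}(w')=\rho_U\Pr[w=w',\ J\cap R=\emptyset]\ge\frac{\rho_U}2\Pr[\mathcal E(w',C)].$$
Minimize over $R$, sum over $w'\in\mathcal G$ and $C$, and apply (5). ∎

### C. Randomization of the deletion threshold

For a fixed $k$, one example can change $G_{k,U}$ from zero to a positive value. We therefore average over a threshold that lies a geometric distance below $K$:
$$Q_U(w,C)=\sum_{k=0}^K2^{k-K-1}\,G_{k,U}(w,C).$$
Note that $\frac12G_{K,U}(w,C)\le Q_U(w,C)\le F_U(w)$.

**Lemma 5.** If $j\in U\setminus C$, then
$$Q_{U-j}(w,C)\le Q_U(w,C)\le2\,Q_{U-j}(w,C)+2^{-K}F_U(w).$$

*Proof.* If $R$ is a feasible deletion for $G_{k,U}$, then $R-j$ is feasible for $G_{k,U-j}$ and leaves a subset of $U\setminus R$. Hence $G_{k,U-j}\le G_{k,U}$, which gives the first inequality.

If $k\ge1$ and $R$ is feasible for $G_{k-1,U-j}$, then $R+j$ is feasible for $G_{k,U}$ and leaves the same pool. Hence $G_{k,U}\le G_{k-1,U-j}$. Summing over $k\ge1$ gives at most $2Q_{U-j}$. The term $k=0$ is $2^{-K-1}F_U(w)$. ∎

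We now fix the parameters. Let $g=\lceil\log_2(5/\beta')\rceil$. For a positive integer $s$, put
$$M=2ms,\qquad\Lambda=(M+1)^\ell,\qquad b=\frac4\eta\ln\frac{160\Lambda}{\gamma\beta'},$$
$$\zeta=\frac{\gamma\beta'e^{-b}}{160},\qquad K=\Big\lceil\log_2\frac\Lambda{\zeta\delta}\Big\rceil .$$
Choose the least $s$ such that
$$s\ge\max\{16(\ell+1)K/\gamma,\ 8g/\gamma^2\}.\tag{6}$$
It exists because $K$ grows at most logarithmically in $s$. Finally, set
$$N_0=M+\lceil4M/\varepsilon\rceil,\qquad v=\big\lceil\max\{2b/\varepsilon,\ b/\eta,\ 32g/\eta^2\}\big\rceil .$$
There are at most $\Lambda$ possible sets $C$ in any pool.

---

**Algorithm 1.** Private learning with $\ell$ disclosures.

**Require:** examples $z_1,\dots,z_{N_0}$; a further sample $V$ of size $v$, with average loss $L_V$; a fixed hypothesis $w_0$.

1. Among the sets $U\subseteq[N_0]$ with $|U|\le M$, draw one with probability $\nu(U)\propto(\varepsilon/2)^{|U|}$.
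2. Give each pair $(w,C)$ with $C\subseteq U$ and $|C|\le\ell$ the weight $Q_U(w,C)\,e^{-bL_V(w)}$.
3. Add $\zeta$ to the weight of $(w_0,\emptyset)$.
4. Return a pair with probability proportional to its weight.

---

Let $\Gamma_U$ denote the total weight, and let $P_U$ be the law of the output given $U$.

**Lemma 6.** Algorithm 1 is $(\varepsilon,\delta)$-private with $\ell$ disclosures.

*Proof.* Changing an example of $V$ changes each weight, and hence $\Gamma_U$, by a factor between $e^{-b/v}$ and $e^{b/v}$. So (1) holds because $2b/v\le\varepsilon$.

Now let $S,S'$ differ at $j\in[N_0]$, and let $E$ contain only pairs with $j\notin C$. Take $U\not\ni j$ with $|U|<M$. The first inequality of Lemma 5 gives $\Gamma_{U+j}\ge\Gamma_U\ge\zeta$. The second then gives
$$P_{U+j}(E)\le2P_U(E)+2^{-K}\Lambda/\zeta\le2P_U(E)+\delta .$$

The number $p=\sum_{U\not\ni j}\nu(U)P_U(E)$ does not depend on $z_j$. Under $S'$, the probability of $E$ is at least $p$. Since $\nu(U+j)=\frac\varepsilon2\nu(U)$ when $j\notin U$ and $|U|<M$, the probability of $E$ under $S$ is at most
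$$p+\tfrac\varepsilon2(2p+\delta)\le e^\varepsilon p+\delta .\qquad∎$$

**Lemma 7.** Algorithm 1 is an $(\alpha+\eta,\beta')$-learner.

*Proof.* Fix $D\in\mathcal D$. We identify five failure events, each of probability at most $\beta'/5$.

*Pool size.* For $u<M$,
$$\frac{\Pr[|U|=u+1]}{\Pr[|U|=u]}=\frac\varepsilon2\cdot\frac{N_0-u}{u+1}\ge2 .$$
Thus $\Pr[|U|\le M-g]\le2^{-g}\le\beta'/5$. Outside this event, $|U|\ge ms$ and $\rho_U\ge1-gm/M\ge1/2$.

*Pool contents.* Given $U$, the probability that $w$ is not good in the experiment of Lemma 4 is a U-statistic of order $m$ in the examples. Its kernel takes values in $[0,1]$, and by Lemma 3 its mean is at most $\beta+\gamma/4$. Such a statistic exceeds its mean by $t$ with probability at most $\exp(-2\lfloor|U|/m\rfloor t^2)$ [22, Section 5]. It is therefore at most $\beta+\gamma/2$, except with probability $e^{-s\gamma^2/8}\le\beta'/5$.

Fix a pool for which neither failure occurs. By (6), $4K(\ell+1)m/|U|\le\gamma/4$. Lemma 4 and (2) give
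$$\sum_{w\text{ good}}\sum_CQ_U(w,C)\ge\frac12\cdot\frac14\cdot\frac\gamma4=\frac\gamma{32}.\tag{7}$$

*Validation.* Normalize the weights in (7), and let $\bar L_V$ be the resulting average of $L_V(w)$. It is a mean of $v$ independent variables in $[0,1]$, with expectation at most $L_D^*+\alpha+\eta/2$. Except with probability $e^{-v\eta^2/32}\le\beta'/5$, it is at most $L_D^*+\alpha+5\eta/8$. Jensen's inequality then gives
$$\Gamma_U\ge\frac\gamma{32}\,e^{-b(L_D^*+\alpha+5\eta/8)}.\tag{8}$$

*Selection.* Hoeffding's lemma and $v\ge b/\eta$ give $\mathbb E\,e^{-bL_V(w)}\le e^{-bL_D(w)+b\eta/8}$. So the expected total weight that Step 2 assigns to hypotheses with $L_D(w)>L_D^*+\alpha+\eta$ is at most
$$\Lambda\,e^{-b(L_D^*+\alpha+7\eta/8)}.$$
The probability that (8) holds and the output is drawn from this weight is at most $32\Lambda e^{-b\eta/4}/\gamma=\beta'/5$.

*Default output.* By (7), $\Gamma_U\ge\gamma e^{-b}/32$. The extra weight $\zeta$ is therefore selected with probability at most $\beta'/5$. ∎

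We can now state the main result.

**Theorem 1.** Let $A$ be an $(\alpha,\beta)$-learner with $\operatorname{rec}_\xi(A)\le r$, and let $\ell\ge0$ be an integer with $\gamma=1-\beta-r/(\ell+1)>0$. For all $\eta,\beta',\varepsilon,\delta\in(0,1)$, there is an $(\alpha+\eta,\beta')$-learner that is $(\varepsilon,\delta)$-private with $\ell$ disclosures and uses
$$N=\tilde O\!\left(\frac{(\ell+1)^3\log(2/\delta)}{\gamma^2\,\eta^3\,\xi\,\varepsilon}\right)$$
examples. The hidden factor is polylogarithmic in $\ell+1$, $1/\gamma$, $1/\eta$, $1/\xi$, $1/\beta'$ and $\log(2/\delta)$. If $A$ is proper, so is the new learner.

*Proof.* Privacy and accuracy are Lemmas 6 and 7. Every output is either $w_0$ or a possible output of $A$, and we may take $w_0\in\mathcal H$.

Since $n\xi\le r<\ell+1$, we have $m=\tilde O((\ell+1)/(\xi\eta^2))$. Also
$$K=O\Big(\frac{\ell\log M+\log(2/(\gamma\beta'))}\eta+\log\frac2\delta\Big),$$
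so (6) holds for some $s=\tilde O((\ell+1)^2\log(2/\delta)/(\gamma^2\eta))$. Finally, $N=N_0+v=O(ms/\varepsilon)$. ∎

In particular, if $r$ is an integer and $\beta\le1/(2r+2)$, then $\ell=r$ is allowed, with $\gamma\ge1/(2r+2)$. A learner with expected excess risk $\alpha$ and outputs in $\mathcal H$ is a $(2\alpha,1/2)$-learner, so $\ell=\lfloor4r\rfloor$ is allowed for it. With the other parameters fixed,
$$N=O\big(\varepsilon^{-1}\log^2(2/\delta)\big).\tag{9}$$

Theorem 1 turns a false-positive rate $\xi$ into a sample size nearly proportional to $1/\xi$. Lemma 1 goes back from a sample size $N$ to a false-positive rate proportional to $1/N$. When the sample size is unrestricted, the correspondence becomes an identity. For a learning problem, define:

- $\mathsf{rec}^*$, the infimum of all $r$ such that for all $\alpha,\beta\in(0,1)$, some $(\alpha,\beta)$-learner has $\operatorname{rec}_\xi\le r$ for some $\xi>0$;
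- $\mathsf{cmi}^*$, the infimum of all $c$ such that for all $\alpha,\beta\in(0,1)$, some $(\alpha,\beta)$-learner has CMI at most $c$;
- $\mathsf{dis}^*$, the least $\ell$ such that for all $\alpha,\beta,\varepsilon\in(0,1)$, some $(\alpha,\beta)$-learner, on some number $N$ of examples, is $(\varepsilon,\varepsilon/N)$-private with $\ell$ disclosures.

Each is $\infty$ if no finite value qualifies.

**Theorem 2.** For every learning problem satisfying Assumption 1,
$$\mathsf{rec}^*=\mathsf{cmi}^*=\mathsf{dis}^* .$$
In particular, $\mathsf{rec}^*$ and $\mathsf{cmi}^*$ are integers whenever they are finite.

*Proof.* Lemma 1 gives $\mathsf{rec}^*\le\mathsf{dis}^*$, and Lemma 2 gives $\mathsf{rec}^*\le\mathsf{cmi}^*$. So assume that $\mathsf{rec}^*$ is finite. Put $\ell=\lfloor\mathsf{rec}^*\rfloor$, and fix $r$ with $\mathsf{rec}^*<r<\ell+1$.

For every $\alpha$, there is an $(\alpha,\beta)$-learner with $\beta<1-r/(\ell+1)$ and recall at most $r$ at some $\xi>0$. Theorem 1 then supplies learners with $\ell$ disclosures at any accuracy and confidence. Take $\delta=\varepsilon^2$ and let $\varepsilon\to0$. By (9), both $N\delta$ and $N\varepsilon^2$ tend to zero. Hence $\mathsf{dis}^*\le\ell$, and Lemma 1 gives $\mathsf{cmi}^*\le\ell$. Since $\ell\le\mathsf{rec}^*$, all three quantities are equal. ∎

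## VI. Case Study: Binary Classification

Let $\mathcal H$ be a class of binary classifiers with the zero-one loss. Let $\Pi(t)$ be the largest number of labelings that $\mathcal H$ induces on $t$ points. We use two standard facts [23]. If $\mathcal H$ has VC dimension $d\ge1$, then $\Pi(t)\le(et)^d$. Moreover, every empirical risk minimizer is an agnostic $(\alpha,\beta)$-learner on $O((d+\log(1/\beta))/\alpha^2)$ examples.

Enumerate $\mathcal H$, and let $A$ return the first hypothesis with the least empirical error. Steinke and Zakynthinou [12] bound the CMI of this rule by counting its possible outputs. The same count bounds its recall.

**Lemma 8.** For every integer $q\ge3$, this rule on $n$ examples satisfies
$$\operatorname{rec}_{1/(qn)}(A)\le\frac{\ln\Pi(qn)+1}{\ln q-1}.$$

*Proof.* Fix a tracer with false-positive rate at most $1/(qn)$ and recall $r$. Draw an $n\times q$ array $(z_{ij})$ from $D$. Train on one uniformly chosen entry $z_{i\sigma_i}$ from each row. Define
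$$Y_w=(\ln q)\sum_i\phi(w,z_{i\sigma_i})-\sum_{i,j}\phi(w,z_{ij}).$$
For a fixed array and a fixed $w$, the inequality $q^x\le1+qx$ on $[0,1]$ gives $\mathbb E_\sigma e^{Y_w}\le1$.

The output of $A$ is the first hypothesis with its labeling of the array. It therefore takes at most $\Pi(qn)$ values as $\sigma$ varies. By Jensen's inequality, the expectation of $Y_w$ at the output is at most $\ln\Pi(qn)$.

The unselected entries are independent of the output. So the same expectation is at least $r\ln q-r-1$. ∎

**Theorem 3.** The following hold for proper agnostic learning.

1. If $\Pi(t)=O(t^\kappa)$, then $\mathsf{dis}^*\le\lfloor\kappa\rfloor$. In particular, $\mathsf{dis}^*$ is at most the VC dimension.
2. A class of VC dimension $d\ge1$ has an $(\alpha,\beta)$-learner that is $(\varepsilon,\delta)$-private with $2d-1$ disclosures and uses $\varepsilon^{-1}\operatorname{poly}(d,1/\alpha,\log(2/\beta),\log(2/\delta))$ examples.

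*Proof.* For the first claim, polynomial growth implies finite VC dimension, so $A$ is an $(\alpha,\beta)$-learner for large $n$. Letting $q\to\infty$ in Lemma 8 gives $\mathsf{rec}^*\le\kappa$. Apply Theorem 2.

For the second claim, choose $n=O(d/\alpha^2)$ so that $A$ is an $(\alpha/2,1/8)$-learner, and let $q=\lceil e^7n^2\rceil$. Lemma 8 gives
$$\operatorname{rec}_{1/(qn)}(A)\le d\,\frac{\ln q+\ln n+2}{\ln q-1}\le\frac{3d}2 .$$
Apply Theorem 1 with $r=3d/2$, $\ell=2d-1$, $\gamma=1/8$ and $\eta=\alpha/2$. ∎

Theorem 1 also proves that tracers exist, without requiring us to construct them. Say that $\mathcal H$ *contains $d$ independent thresholds* if for every $T$ there are points $x_{i,t}$, with $i\in[d]$ and $t\in[T]$, such that $\mathcal H$ realizes every labeling
$$x_{i,t}\mapsto\mathbf 1\{t\le\theta_i\},\qquad\theta\in\{0,\dots,T\}^d .$$
The minimax reduction below follows the direct-sum approach of [24].

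**Theorem 4.** Suppose $\mathcal H$ contains $d\ge1$ independent thresholds, and let $0<\alpha<1/128$. Every realizable $(\alpha,\beta)$-learner $A$, proper or not and with any sample size, satisfies
$$\operatorname{rec}_\xi(A)\ge(1-\beta)\,\lceil(1-128\alpha)d\rceil\qquad\text{for every }\xi>0 .$$
Consequently, $\mathsf{rec}^*\ge d$.

*Proof.* Suppose the inequality fails, and put $\ell=\lceil(1-128\alpha)d\rceil-1$. For each $\delta$, Theorem 1 gives a $(2\alpha,1/2)$-learner $B$ that is $(0.1,\delta)$-private with $\ell$ disclosures. It uses $N=O(\log^2(2/\delta))$ examples. From $B$ we build a private learner for thresholds on $[T]$, for arbitrary $T$.

Let $\mathcal P$ be the set of distributions on $[T]\times\{0,1\}$ that are realizable by thresholds. Given $P_1,\dots,P_d\in\mathcal P$, place $P_i$ on the block $\{x_{i,t}\}_t$, and run $B$ on the uniform mixture of the blocks. With probability at least $1/2$, the error is at most $2\alpha$. In that case at most $128\alpha d$ blocks have error above $1/64$. Since $\ell+128\alpha d<d$, some block then has error at most $1/64$ and contains no disclosed example.

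A *context* $\chi$ consists of a block $i$ and distributions $(P_k)_{k\ne i}$. Define an algorithm $B_\chi$ on $N$ threshold examples as follows.

1. With probability $19/20$, return $\bot$.
2. Otherwise, assign each position an independent uniform block. At positions assigned to $i$, place the corresponding input example in block $i$. Fill the other positions using the context.
3. Run $B$. If it discloses a position assigned to $i$, return $\bot$. Otherwise return its hypothesis restricted to block $i$.

This algorithm is $(0.1,\delta)$-differentially private. For events that exclude $\bot$, condition on the assignments and the simulated examples. The changed position is then either unused or undisclosed on the event, so (1) follows from Definition 3. Events that contain $\bot$ have probability at least $19/20>e^{-0.1}$ on every input.

Let $\mathcal P_0\subset\mathcal P$ be a finite net of radius $1/(80dN)$ in total variation. Consider the finite game in which one player picks $P\in\mathcal P_0$ and the other picks a context with entries in $\mathcal P_0$. The payoff is the probability that $B_\chi$, run on $P^N$, returns a hypothesis of error at most $1/64$.

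Against any prior on $P$, choose $i$ uniformly and draw the other blocks independently from that prior. The run of $B$ is then independent of $i$, so the payoff is at least $1/(40d)$. By the minimax theorem, a single random context achieves this payoff for every $P\in\mathcal P_0$. By the choice of the net, it achieves error at most $1/32$ with probability at least $1/(80d)$ for every $P\in\mathcal P$.

Repeat this algorithm independently on $\lceil80d\ln32\rceil$ disjoint batches, treating $\bot$ as the zero classifier. With probability at least $31/32$, some candidate has error at most $1/32$. On $O(\log(2d))$ fresh examples, the exponential mechanism is $(0.1,0)$-private and, with probability at least $31/32$, selects a candidate whose error is within $1/32$ of the best [21].

The result is a $(0.1,\delta)$-differentially private $(1/16,1/16)$-learner on $N'=O(dN)$ examples. Since $N'$ is polylogarithmic in $1/\delta$ and independent of $T$, we can fix $\delta$ small enough for Fact 1 to apply. Letting $T\to\infty$ gives a contradiction.

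The last claim follows by taking $\alpha<1/(128d)$ and letting $\beta\to0$. ∎

*Results.* Affine halfspaces on $\mathbb Q^d$ have $\Pi(t)=O(t^d)$ [25]. They contain $d$ independent thresholds: take $x_{i,t}=te_i$ and the halfspaces $\sum_ix_i/(\theta_i+\frac12)\le1$. Axis-parallel boxes have VC dimension $2d$, and the points $\pm te_i$ give $2d$ independent thresholds. Theorems 2–4 therefore yield Table I. Its entries hold for realizable and agnostic learning, whether proper or improper.

**Table I.** Exact number of examples that must be exposed.

| Class | VC dimension | $\mathsf{rec}^*=\mathsf{cmi}^*=\mathsf{dis}^*$ |
|---|---|---|
| Thresholds on $\mathbb Q$ | $1$ | $1$ |
| Halfspaces on $\mathbb Q^d$ | $d+1$ | $d$ |
| Axis-parallel boxes on $\mathbb Q^d$ | $2d$ | $2d$ |

*Discussion.* The table shows that the VC bound in Theorem 3 is attained. By Lemma 1, the polynomial-sample learner has recall below $2d+N(e^\varepsilon\xi+\delta)$ at every false-positive rate, while blind guessing already achieves $N\xi$. This removes the $\log^2n$ factor of [5] at the cost of a polynomially larger sample. We do not claim the same count at the optimal non-private sample size.

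## VII. Conclusion

For distribution-free learning with a bounded loss, the number of examples that must be traceable equals the number that must be disclosed to make the learner private for everyone else. It also equals the least conditional mutual information in bits. We bounded this number by the VC dimension and determined it for halfspaces and boxes.

The conversion is information-theoretic, and we make no claim about its running time. We have not optimized its polynomial dependence on $\ell$ and $1/\eta$. A combinatorial formula for the number for an arbitrary concept class, extending the Littlestone criterion for the value zero, remains open.
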